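# Private Information Delivery with Coded Storage: The Asymptotic Capacity for Many Messages and Many Servers per Message

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private information delivery (PID), $N$ servers deliver one of $K$ messages to a user while hiding its index. Each server has room for $M$ messages, and each message may affect the storage of at most $L$ servers, chosen by the designer. Vaidya and Rajan achieved the rate $L/\lceil K/M\rceil$ and left the capacity for $N>K/M$ open. We prove that, as $L\to\infty$, the capacity is
$$\frac{1+o(1)}{1+(K/M)^{1/L}-ML/K}.$$
This holds uniformly over $K/M\ge L$, provided that $N\ge(1+\varepsilon)K/M$ for a fixed $\varepsilon>0$, that $K\ge N^{L+1}$, and that messages may be arbitrarily long. Under these conditions, any fixed rate below $1/2$ needs only logarithmically many servers per message, while any fixed rate above $1/2$ needs a number linear in $K/M$. We find the exact leading constant in both cases. For large $K$ divisible by $N$, we also determine the capacity for all $N\ge K/M\ge L\ge2$ within an absolute constant factor. The scheme codes across messages using noncommutative polynomials. The converse covers all schemes, linear or not.

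## I. Introduction

Private information delivery was introduced by Sun [1]. Several servers hold a dataset, agree on one of its $K$ messages, and send it to a user. The user must recover the message and learn nothing about its index. The amount sent by each server therefore cannot depend on the message, so servers that know nothing about it must also transmit. The *rate* is the message size divided by the total transmission, and the *capacity* is the supremum of the achievable rates.

If every server may hold a piece of every message, rate $1$ is achievable. The question is how much rate is lost when each message can be entrusted to only $L$ servers.

### A. PID with coded storage [2]

When each server stores $M$ whole messages, the capacity lies between $1/\lceil K/M\rceil$ and $M/K$ [1]. Vaidya and Rajan [2] allowed coded storage, with each message associated to $L$ servers. They call a setup *bi-regular* if all servers are associated to equally many messages.

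**Theorem 1** ([2, Theorems 3 and 4]). *A bi-regular setup with $N=K/M$ has capacity $L/N$. If $N>K/M$ and $KL/\lceil K/M\rceil$ is an integer, the rate $\min\{1,L/\lceil K/M\rceil\}$ is achievable.*

The second scheme encodes every message separately and leaves the extra servers idle. The capacity for $N>K/M$ is stated as unknown in [2, Fig. 2].

### B. Contributions

For many long messages, we obtain the following results.

- With any fixed positive fraction of spare servers, we determine the capacity up to a factor that tends to $1$ as $L$ grows (Theorem 2).
- In the same setting, we find the asymptotically least $L$ that supports a given rate other than $1/2$. It jumps from logarithmic to linear in $K/M$ at rate $1/2$ (Corollary 1).
- For any number of spare servers, we determine the capacity within a factor independent of all parameters, including $L$ (Theorem 3).

### C. A motivating example

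**Example 1.** Let $K=1000$, $M=10$, $L=2$ and $N=110$. Theorem 1 gives rate $0.02$.

Write the messages as $W_{i,v}$ with $1\le i\le10$ and $1\le v\le100$. Regard each one as a homogeneous polynomial of degree $10$ in $x_1,\dots,x_{100}$. Server $v\le100$ stores $W_{1,v},\dots,W_{10,v}$. Server $100+i$ stores
$$P_i=\sum_v x_vW_{i,v},$$
whose size is $\binom{110}{11}/\binom{109}{10}=10$ messages. Every message affects two servers. The product rule gives
$$W_{i,a}=\frac{\partial P_i}{\partial x_a}-\sum_v x_v\frac{\partial W_{i,v}}{\partial x_a}.$$

Whichever message is delivered, the term of server $v$ is a multiple of $x_v$. These multiples form a subspace whose size is $10/109$ of a message. Each of the first $100$ servers transmits in its own subspace, and each of the last ten transmits a full polynomial. Random masks with sum zero hide the index. The rate is
$$\frac1{10+1000/109}>0.052.$$

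*Notations:* $[n]=\{1,\dots,n\}$. Elements of $[n]^s$ are called words, and $\alpha\beta$ denotes concatenation. A set used as a subscript denotes the corresponding collection of variables. Entropy and storage are measured in units of one message.

## II. Problem Setup

We use the model of [2]. The messages $W_1,\dots,W_K$ are independent and uniform, with $H(W_k)=1$. Message $k$ is associated to a set $\mathcal N_k\subseteq[N]$ of at most $L$ servers. These sets are part of the design, and they need not be bi-regular.

Let $\mathcal K_v=\{k:v\in\mathcal N_k\}$. Server $v$ stores a function $Z_v$ of $W_{\mathcal K_v}$, with
$$H(Z_v)\le M.$$
It also holds $U_v$, where $\mathbf U=(U_1,\dots,U_N)$ is independent of the messages and is not counted as storage.

The index $D$ is uniform on $[K]$ and independent of the messages and $\mathbf U$. When $D=k$, server $v$ sends a function $A_v^k$ of $(Z_v,U_v)$. Correctness and privacy require
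$$H(W_D\mid A^D_{[N]})=0,\qquad I(D;A^D_{[N]})=0.$$
By privacy, $T_v=H(A_v^k)$ does not depend on $k$. The rate is $R=1/\sum_vT_v$. The capacity $C_{CS}$ is its supremum over associations, schemes and message sizes.

In [2] a message consists of $L$ symbols of $\mathbb F_q$. Our schemes use $\ell$ symbols of an arbitrary finite field $\mathbb F$, for a large $\ell$. Taking $\mathbb F=\mathbb F_{2^L}$ and $q=2^\ell$ matches the two conventions.

### Restrictions on PID parameters

Put $\rho=K/M$. Storing the dataset requires $N\ge\rho$, and rate $1$ is achievable when $L\ge\rho$. We therefore assume throughout that
$$2\le L\le\rho\le N.$$

## III. Main Results

Define
$$\Delta=1+\rho^{1/L}-\frac L\rho .$$

**Theorem 2.**

*(i) For all $K$ and $N$,*
$$C_{CS}\le\frac{\big(e(L+1)\big)^{3/L}}{\Delta}\qquad\text{and}\qquad C_{CS}\le\frac1{2-L/\rho}.$$

*(ii) For every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that, if $N\ge(1+\varepsilon)\rho$ and $K\ge N^{L+1}$, then*
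$$C_{CS}\ge\frac{1-c_\varepsilon\sqrt{(\ln L)/L}}{\Delta}.$$

Thus, under the hypotheses of (ii), $\Delta\,C_{CS}\to1$ as $L\to\infty$, uniformly in $K$, $M$ and $N$.

**Corollary 1.** *Fix $\varepsilon>0$ and $R\in(0,1)$ with $R\ne1/2$. Let $L^*$ be the least $L$ for which rate $R$ is achievable with $N=\lceil(1+\varepsilon)\rho\rceil$ and $M=K/\rho$ for all large $K$. As $\rho\to\infty$,*
$$L^*=(1+o(1))\cdot\begin{cases}\dfrac{\ln\rho}{\ln(1/R-1)},&R<1/2,\\[3mm](2-1/R)\,\rho,&R>1/2.\end{cases}$$

**Proof.** If $L/\ln\rho\to a\in(0,\infty)$, then $\Delta\to1+e^{1/a}$. If $L/\rho\to\lambda\in(0,1]$, then $\Delta\to2-\lambda$. Apply Theorem 2, noting that $C_{CS}$ is nondecreasing in $L$. ∎

The next theorem covers every number of servers. Define
$$\Psi=\min\Big\{\rho^{-1/L},\ \frac{L(N-\rho+1)}{\rho}\Big\}.$$

**Theorem 3.** *For all $K$ and $N$, we have $C_{CS}\le36\,\Psi$. If $K\ge N^{L+1}$ and $N$ divides $K$, then $C_{CS}\ge\Psi/160$.*

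The lower bounds are proved in Section V and the upper bounds in Section VI.

**Remark.** For fixed $L$, these results do not give the exact leading constant. We also make no attempt to minimize the number or the length of the messages, and both are large.

## IV. Comparison with Previous Work

The table compares the rates asymptotically, under the hypotheses of Theorem 2(ii).

| Regime | Rate in [2] | Capacity |
|---|---|---|
| $L\to\infty$, $L=o(\ln\rho)$ | $L/\rho$ | $\rho^{-1/L}$ |
| $L\sim a\ln\rho$ | $a(\ln\rho)/\rho$ | $1/(1+e^{1/a})$ |
| $\ln\rho\ll L\ll\rho$ | $L/\rho$ | $1/2$ |
| $L\sim\lambda\rho$ | $\lambda$ | $1/(2-\lambda)$ |

There is no conflict with the converse in [2], which assumes that all servers are associated to equally many messages. In our scheme a few servers are associated to a large share of the dataset and store only short parities of it.

Several ingredients come from earlier work.

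- Masks that cancel at the decoder are used in [1], [2].
- The identity in Example 1 is of the kind used for node repair in determinant codes [3] and their multilinear generalization [4].
- Our converse uses cut-set arguments, as in [5]. Keeping only the demands supported on a chosen set of nodes also appears in the caching converse of [6].
- The algebra in Section V-B is the enveloping algebra of a free nilpotent Lie algebra. The two facts we need about it are classical [7], and we include their proofs.
- The cyclic pattern in Lemma 2 is the standard near-factorization of $\mathbb Z_{st+1}$; see [8].

The closest analogue of our main code is combinatorial multi-access caching. There each user sees $s$ caches, the total cache size is $t$ libraries, and the scheme of [9] has coding gain $\binom{t+s}{s}$. For large $t$ this is about $t^s/s!$. The corresponding gain in Lemma 1 below is $t^s$. Removing the factor $s!$ is what allows the scheme to meet the converse.

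## V. Achievable Scheme

We first build codes on $n$ servers, called *letter servers*, that reduce delivery to reading a short parity. We then place the parities on further servers and add masks.

Consider $n^s$ messages $W_\alpha$, $\alpha\in[n]^s$, in a nonzero finite-dimensional $\mathbb F$-space $Y$. Message $W_\alpha$ is associated to the servers whose indices occur in $\alpha$.

**Definition.** An *$(s,t,g,\sigma)$ code* consists of the following data:

- subspaces $V_v\subseteq Y$ with $\dim V_v\le(t/n)\dim Y$, for $v\in[n]$;
- a linear function $P$ of all the messages, called the *parity*, with values in a space $X$ of dimension at most $(n^s/g)\dim Y$;
- for each $v$, a linear function $Z_v$ of the messages associated to $v$, of size at most $\sigma n^{s-1}$ messages.

For every word $\alpha$ we require
$$W_\alpha=E_\alpha P+\sum_{v\in[n]}B_{\alpha,v},\qquad B_{\alpha,v}\in V_v, \tag{1}$$
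where $E_\alpha:X\to Y$ is linear and $B_{\alpha,v}$ is a linear function of $Z_v$.

Thus $t$ bounds the transmission of the letter servers, $g$ is the compression factor of the parity, and $\sigma$ is their total storage relative to the dataset. The subspaces $V_v$ do not depend on $\alpha$, which is what will give privacy.

Running several copies of a code in parallel preserves its parameters. Also, a server may store its $n^s$ vectors $B_{\alpha,v}$ directly, so $\sigma$ can always be replaced by $t$.

### A. Example

Take $s=2$. To extend Example 1, put
$$P_a=\sum_bx_bW_{ab},\qquad P=\sum_ax_aP_a.$$
If the variables commute, $P$ cannot distinguish $W_{ab}$ from $W_{ba}$. If they satisfy no relations, $P$ is as large as the whole dataset.

We take an intermediate algebra, in which each $x_ax_b-x_bx_a$ commutes with everything. Let $\partial_b$ delete one letter $x_b$ in all possible ways. Let $\partial_{ab}$ delete an $x_a$ and a later $x_b$ in all possible ways. Then
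$$W_{ab}=\partial_{ab}P-\sum_vx_v\big(\partial_{ab}P_v+\partial_bW_{av}\big).$$
Server $v$ stores $P_v$ and the messages $W_{av}$. Both of its corrections are left multiples of $x_v$, so they fit in one transmission.

### B. General Description

**Lemma 1.** *For all integers $n,s\ge1$ and all real $t>1$, there is an $(s,t,t^s,\sigma)$ code with $\sigma=\sum_{i=0}^{s-1}t^{-i}$.*

**Proof.** If $t\ge n$, take $V_v=Y=\mathbb F$ and $P=0$, and store each message at the server named by its last letter. Now assume $t<n$.

*Deletion operators.* Work first in the algebra $\mathbb F\langle x_1,\dots,x_n\rangle$ of noncommutative polynomials. For $\alpha=a_1\cdots a_i$, write $x_\alpha=x_{a_1}\cdots x_{a_i}$.

Define a linear map $\partial_\alpha$ as follows. Given a monomial, sum over all occurrences of $\alpha$ as a subsequence, not necessarily consecutive, the monomial left after deleting that occurrence. In particular, $\partial_\emptyset$ is the identity. Splitting each occurrence between two factors gives
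$$\partial_\alpha(ff')=\sum_{\beta\gamma=\alpha}(\partial_\beta f)(\partial_\gamma f'). \tag{2}$$

Define *commutators* recursively. Every $x_v$ is one, and if $\ell,\ell'$ are commutators, so is $[\ell,\ell']=\ell\ell'-\ell'\ell$. Commutators are homogeneous.

We claim that $\partial_\alpha\ell$ is a scalar for every commutator $\ell$ and every nonempty $\alpha$. This is clear for $\ell=x_v$. For $[\ell,\ell']$, expand by (2) and use induction. The terms in which $\beta$ or $\gamma$ is empty sum to
$$[\partial_\alpha\ell,\ell']+[\ell,\partial_\alpha\ell']=0,$$
and all other terms are products of scalars. This proves the claim. By homogeneity,
$$\partial_\alpha\ell=0\qquad\text{if }0<|\alpha|<\deg\ell. \tag{3}$$

Let $J$ be the two-sided ideal generated by the commutators of degree greater than $s$. Let
$$\mathcal R=\mathbb F\langle x_1,\dots,x_n\rangle/J=\bigoplus_{d\ge0}\mathcal R_d,$$
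graded by degree. By (2) and (3), $\partial_\alpha J\subseteq J$ whenever $|\alpha|\le s$. These operators therefore act on $\mathcal R$ and still satisfy (2).

*Choice of degree.* List the commutators of degree at most $s$ as $\ell_1,\dots,\ell_\nu$. In a product of them, an adjacent pair can be reordered using
$$\ell_j\ell_i=\ell_i\ell_j+[\ell_j,\ell_i].$$
The last bracket is either in the list or zero in $\mathcal R$, so the extra term has fewer factors.

By induction on the number of factors, and then on the number of inversions, $\mathcal R_d$ is spanned by the ordered products $\ell_1^{e_1}\cdots\ell_\nu^{e_\nu}$ of degree $d$. Hence $\dim\mathcal R_d\le(d+1)^\nu$.

Put $\theta=t/n<1$. Then $\theta^d\dim\mathcal R_d\to0$, so we can choose $d$ to maximize this quantity. Its values at degrees $0$ and $1$ are $1$ and $t$, so $d\ge1$ and $\mathcal R_d\neq0$. Maximality gives
$$\dim\mathcal R_{d-1}\le\theta\dim\mathcal R_d,\qquad\dim\mathcal R_{d+i}\le\theta^{-i}\dim\mathcal R_d\quad(i\ge0). \tag{4}$$
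Set $Y=\mathcal R_d$ and $V_v=x_v\mathcal R_{d-1}$. By (4), $\dim V_v\le(t/n)\dim Y$.

*Storage.* For every word $\beta$ of length at most $s$, define
$$P_\beta=\sum_{\gamma\in[n]^{s-|\beta|}}x_\gamma W_{\beta\gamma}\ \in\ \mathcal R_{d+s-|\beta|}.$$
Then $P_\beta=\sum_vx_vP_{\beta v}$ if $|\beta|<s$, and $P_\beta=W_\beta$ if $|\beta|=s$.

The parity is $P=P_\emptyset$. By (4), its size is at most $\theta^{-s}=n^s/t^s$ messages.

Server $v$ stores every $P_\beta$ for which $\beta$ ends in $v$. These involve only messages associated to $v$. Those with $|\beta|=i$, which we call *level $i$*, have total size at most
$$n^{i-1}\theta^{-(s-i)}=n^{s-1}t^{-(s-i)}. \tag{5}$$
Summing over $i\in[s]$ gives the stated $\sigma$.

*Delivery.* Fix $\alpha=a_1\cdots a_s$, and put
$$G_i=\partial_{a_{i+1}\cdots a_s}P_{a_1\cdots a_i}\qquad(0\le i\le s).$$
Then $G_0=\partial_\alpha P$ and $G_s=W_\alpha$. By (2),
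$$G_{i-1}=\partial_{a_i\cdots a_s}\sum_vx_vP_{a_1\cdots a_{i-1}v}=G_i+\sum_vx_v\,\partial_{a_i\cdots a_s}P_{a_1\cdots a_{i-1}v}.$$
Summing over $i$ yields
$$W_\alpha=\partial_\alpha P-\sum_vx_v\sum_{i=1}^s\partial_{a_i\cdots a_s}P_{a_1\cdots a_{i-1}v}.$$
The inner sum lies in $\mathcal R_{d-1}$ and is computed from the storage of server $v$. This is (1). ∎

### C. Reducing the Storage

The next three lemmas bring $\sigma$ close to $1$, so that few spare servers are needed.

**Lemma 2.** *For all integers $n,s,t\ge1$, there is an $(s,t,st+1,1)$ code. When $t=1$, its subspaces $V_v$ have equal dimension and $Y=\bigoplus_vV_v$.*

**Proof.** Put $g=st+1$. Index the coordinates of $Y$ by $\mathbb Z_g\times[n]^{g-s}$. For $z\in[n]^{\mathbb Z_g}$ and $i\in\mathbb Z_g$, let $w_{z,i}$ be the symbol of message $z_{i-s}\cdots z_{i-1}$ at coordinate $(i;z_i,\dots,z_{i+g-s-1})$. This labels each of the $gn^g$ message symbols exactly once.

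The parity consists of the $n^g$ sums $P_z=\sum_iw_{z,i}$. For each $z$ and each $p\in\mathbb Z_g$, server $z_p$ stores
$$S_{z,p}=w_{z,p+1}+\dots+w_{z,p+s}.$$
All these symbols belong to messages associated to $z_p$. Each server stores $gn^{g-1}$ symbols, so $\sigma=1$.

The $t$ consecutive intervals of length $s$ that follow $i$ partition $\mathbb Z_g\setminus\{i\}$. Therefore
$$w_{z,i}=P_z-\sum_{l=0}^{t-1}S_{z,i+ls}.$$
So server $v$ contributes only to coordinates $(i;b_0,\dots,b_{g-s-1})$ with $v\in\{b_0,b_s,\dots,b_{(t-1)s}\}$. Let $V_v$ be their span. They form at most a fraction $t/n$ of all coordinates. For $t=1$ they are the coordinates with $b_0=v$. ∎

**Lemma 3.** *Suppose that an $(s,t,g,\sigma)$ code and an $(s',t',g',\sigma')$ code exist on $n$ servers.*

*(a) There is an $(s+s',\,t+t',\,gg',\,\sigma+\sigma'/g)$ code.*

*(b) If $s=s'$, there is an $(s,\,t+t',\,g',\,\sigma+t'/g)$ code.*

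**Proof.** In both parts, use the message space $Y\otimes Y'$ and the subspaces $V_v\otimes Y'+Y\otimes V'_v$. Each code acts on its own tensor factor.

(a) For each $\beta\in[n]^{s'}$, apply the first code to $(W_{\alpha\beta})_\alpha$, obtaining a parity $Q_\beta\in X\otimes Y'$. Apply the second code to $(Q_\beta)_\beta$, and keep only its parity, which lies in $X\otimes X'$.

Each $Q_\beta$ has size at most $n^s/g$ messages, so the second stage adds $\sigma'/g$ to the storage parameter. Substitute identity (1) for $Q_\beta$ into identity (1) for $W_{\alpha\beta}$. Since $E_\alpha$ maps $X\otimes V'_v$ into $Y\otimes V'_v$, the result has the required form.

(b) Apply the first code, and write its parity as $Q=\sum_\alpha\Gamma_\alpha W_\alpha$, where $\Gamma_\alpha:Y\to X$ is linear. The second code, applied to the same messages, gives
$$W_\alpha=E'_\alpha P'+\sum_vB'_{\alpha,v},\qquad B'_{\alpha,v}\in Y\otimes V'_v.$$
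Hence
$$Q=\sum_\alpha\Gamma_\alpha E'_\alpha P'+\sum_vQ_v,\qquad Q_v=\sum_\alpha\Gamma_\alpha B'_{\alpha,v}\in X\otimes V'_v.$$

Keep $P'$ as the parity. Server $v$ stores its contents from the first code, together with $Q_v$. The vector $Q_v$ depends only on messages associated to $v$, and its size is at most $(t'/g)n^{s-1}$ messages. Substituting the expression for $Q$ into (1) for the first code finishes the proof, as in (a). ∎

Lemma 3 adds the transmission costs, which is too wasteful for Theorem 2. The next lemma avoids this by placing the transmissions of one code inside those of the other.

**Lemma 4.** *For every $\delta\in(0,1)$ there are constants $\kappa,c\ge1$ such that an $(s,t,t^s/c,1+\delta)$ code exists for all $n\ge1$, $s\ge\kappa$ and $t>1$.*

**Proof.** Choose an integer $b\ge1$ with $\sum_{i\ge b}(1+\delta)^{-i}\le\delta/2$, and an integer $a\ge2b/\delta$. Put $\kappa=a+b$ and $c=(1+1/\delta)^a$.

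Three cases follow directly from the construction in Lemma 1:

- If $t\ge n$, it has $\sigma=1$.
- If $t\le1+\delta$, replace $\sigma$ by $t$.
- If $t\ge1+1/\delta$, it has $\sigma\le t/(t-1)\le1+\delta$.

In the remaining case, take the $(a,1,a+1,1)$ code of Lemma 2, with subspaces $V_v^\circ$. Also take the code of Lemma 1 with parameters $s-a$ and $t$, with subspaces $V_v$.

We first arrange that they have the same message space and that $V_v^\circ\subseteq V_v$. Since $d\ge1$, we have $\mathcal R_d=\sum_vV_v$. So we can write $\mathcal R_d=\bigoplus_vY_v$ with $Y_v\subseteq V_v$. A cyclic shift of the variables is an automorphism of $\mathcal R$ that permutes the $V_v$ cyclically. Using the $n$ shifted decompositions on $n$ copies of $\mathcal R_d$ gives a decomposition into $n$ parts of equal dimension, the $v$th lying in $V_v^n$. Now take suitable numbers of copies of both codes, and identify $V_v^\circ$ with the $v$th part.

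Index the messages as $W_{\alpha\beta}$, with $|\alpha|=a$ and $|\beta|=s-a$. For each $\beta$, apply the first code to $(W_{\alpha\beta})_\alpha$, with parity $Q_\beta$. This gives
$$W_{\alpha\beta}=E_\alpha Q_\beta+\sum_vB_{\alpha\beta,v},\qquad B_{\alpha\beta,v}\in V_v^\circ\subseteq V_v.$$
For each $\alpha$, apply the second code to $(E_\alpha Q_\beta)_\beta$. All server contributions from both stages lie in $V_v$. We keep the second-stage parities, whose total size is at most $n^s/t^{s-a}\le cn^s/t^s$ messages.

The first stage contributes $1$ to $\sigma$. By (5), level $i$ of the second stage contributes $t^{-(s-a-i)}$.

At server $v$, level $i$ is a function of those $Q_\beta$ in which $\beta$ has $v$ in position $i$. For each of the last $b$ levels, let the server store these $Q_\beta$ instead. This contributes only $1/(a+1)$ per level. Thus
$$\sigma\le1+\frac b{a+1}+\sum_{i\ge b}t^{-i}\le1+\delta.\qquad∎$$

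### D. Proof of Correctness and Privacy

From now on put $m=\lceil\rho\rceil+1$, so that $m\le\rho+2\le2\rho$.

**Lemma 5.** *Let $K\ge N^{L+1}$. Let $s,h\ge1$ and $j\ge0$ be integers with $s+j+1\le L$. Suppose that an $(s,t,g,\sigma)$ code exists for every $n$, where $\sigma\ge1$, and that*
$$hg\ge m,\qquad\sigma m+h\le N.$$
*Then*
$$\frac1{C_{CS}}\le\frac jm+\Big(1-\frac jm\Big)(h+t).$$

**Proof.** Use $j$ *direct servers*, $h$ *parity servers* and $n=N-h-j$ letter servers. Note that $n\ge\sigma(m-j)>0$.

*Storage.* Add zero dummy messages until the number $K'$ of messages is a multiple of $hn^s$. Since $hn^s\le N^L\le K/N\le M$, we have $K'\le K+M\le mM$.

Let every message consist of $m$ blocks, each an element of $Y$. Direct server $i$ stores block $i$ of every message. Divide the messages into groups of $n^s$. Within each group, apply the code to each of the other $m-j$ block positions. Divide the groups equally among the parity servers, which store the corresponding parities.

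The loads of a direct server, a parity server and a letter server are, respectively, at most
$$\frac{K'}m,\qquad\frac{K'}{hg},\qquad\frac{\sigma K'(m-j)}{nm}.$$
Each is at most $M$. Every message is associated to at most $j+1+s\le L$ servers.

*Correctness.* Assign to every server $v$ a subspace $\mathcal V_v\subseteq Y^m$:

- a direct server gets its own block;
- a parity server gets all of the last $m-j$ blocks;
- letter server $v$ gets $V_v$ in each of the last $m-j$ blocks.

By (1), for every $k$ we have $W_k=\sum_vB^k_v$, where $B_v^k\in\mathcal V_v$ is computed from the storage of server $v$.

Let $\mathbf U$ be uniform on the kernel of the surjective sum map $\prod_v\mathcal V_v\to Y^m$. Server $v$ sends
$$A_v^k=B_v^k+U_v.$$
The user adds the transmissions and obtains $W_k$.

*Privacy.* Given the messages, $A^k_{[N]}$ is uniform over the tuples in $\prod_v\mathcal V_v$ with sum $W_k$. Since $W_k$ is uniform, $A^k_{[N]}$ is uniform on $\prod_v\mathcal V_v$ for every $k\in[K]$. Hence the transmissions are independent of $D$.

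Finally, $T_v=\dim\mathcal V_v/(m\dim Y)$. Summing over the servers gives the bound. ∎

### E. Choice of Parameters

**Proof of Theorem 2(ii).** Apply Lemma 4 with $\delta=\min\{\varepsilon,1\}/2$. By enlarging $c_\varepsilon$, we may assume that $L$ is large in terms of $\varepsilon$. Implied constants below depend only on $\varepsilon$.

In both cases below we take $t=(cm/h)^{1/s}$, where $h\le\sqrt m$ and $s\ge\kappa$. Then $t>1$ and $hg=m$. Also, since $\rho\ge L$ is large,
$$(1+\delta)m+h\le(1+2\delta)\rho\le N.$$
So Lemma 5 applies.

*Case 1: $\rho\ge L^{3/2}$.* Put $y=m^{1/L}$, and take
$$s=L-1,\qquad j=0,\qquad h=\lceil y/L\rceil\le y.$$
Then $t\le y(cL)^{1/(L-1)}$ and $y\le(2\rho)^{1/L}$. Therefore
$$\frac1{C_{CS}}\le1+\frac yL+y(cL)^{1/(L-1)}\le(1+\rho^{1/L})\Big(1+O\Big(\frac{\ln L}L\Big)\Big).$$
In this case $1+\rho^{1/L}\le\Delta+L^{-1/2}$.

*Case 2: $\rho<L^{3/2}$.* Take
$$s=\lceil\sqrt{L\ln L}\,\rceil,\qquad j=L-1-s,\qquad h=1.$$
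Then $t=1+O(\sqrt{(\ln L)/L})$ and $j/m\ge L/\rho-(s+3)/L$. Therefore
$$\frac1{C_{CS}}\le1+\Big(1-\frac jm\Big)t\le2-\frac L\rho+O\Big(\sqrt{\frac{\ln L}L}\Big).$$
Here $2-L/\rho\le\Delta$.

Since $\Delta\ge1$, both cases give $1/C_{CS}\le\Delta\big(1+O(\sqrt{(\ln L)/L})\big)$. ∎

**Proof of the lower bound in Theorem 3.** Put $r=N-\rho$.

Suppose $r<6$. Associate message $k$ to the $L$ cyclically consecutive servers starting at $k$ modulo $N$. Since $N$ divides $K$, this association is bi-regular. Theorem 1, with storage $K/N\le M$, gives the rate
$$\frac LN\ge\frac L{4\rho}\ge\frac\Psi{28}.$$

Now suppose $r\ge6$. Take $s=L-1$, $j=0$ and
$$t=\Big\lceil\max\Big\{2m^{1/L},\frac{16m}{Lr}\Big\}\Big\rceil,\qquad h=\Big\lceil\frac m{t^s}\Big\rceil\le t.$$

We claim that an $(s,3t,t^s,1+6/(Lt))$ code exists for every $n$. For $L=2$ this follows from Lemma 1. For $L\ge3$, put $g_0=(s-1)t+1\ge Lt/3$. Lemma 3(a), applied to the $(s-1,t,g_0,1)$ code of Lemma 2 and the $(1,t,t,1)$ code of Lemma 1, gives an $(s,2t,g_0t,1+1/g_0)$ code. Lemma 3(b), with the code of Lemma 1 as the second code, then gives an $(s,3t,t^s,1+2/g_0)$ code. This proves the claim.

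Since $t^s\ge2^{L-2}t\ge Lt/2$,
$$\sigma m+h\le m+1+\frac{8m}{Lt}\le\rho+3+\frac r2\le N.$$
Lemma 5 gives $1/C_{CS}\le h+3t\le4t$. Using $m\le2\rho$, $r\ge6$ and $\Psi\le1$, we get $t\le39/\Psi$. Hence $C_{CS}\ge\Psi/160$. ∎

## VI. Proof of Optimality of Rate

Fix any scheme. For a set $\mathcal B$ of servers, write $T(\mathcal B)=\sum_{v\in\mathcal B}T_v$. Let $T=T([N])=1/R$.

**Lemma 6.** *Let $\mathcal H\subseteq\mathcal B\subseteq[N]$, and let $\mathcal S$ be a set of messages with $\mathcal N_k\subseteq\mathcal B$ for all $k\in\mathcal S$. Then*
$$|\mathcal S|\,\big(1-T(\mathcal B\setminus\mathcal H)\big)\le M|\mathcal H|.$$

**Proof.** Condition on $\mathbf U$ and on the messages outside $\mathcal S$. The conditional entropy of $W_{\mathcal S}$ is $|\mathcal S|$, and all transmissions of servers outside $\mathcal B$ are known.

By correctness, $W_{\mathcal S}$ is then determined by $Z_{\mathcal H}$ and the transmissions $A_v^k$ with $k\in\mathcal S$ and $v\in\mathcal B\setminus\mathcal H$. Their total entropy is at most $M|\mathcal H|+|\mathcal S|\,T(\mathcal B\setminus\mathcal H)$. ∎

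Taking $\mathcal S=\{k\}$, $\mathcal B=\mathcal N_k$ and $\mathcal H=\emptyset$ recovers a bound of [1], [2]:
$$T(\mathcal N_k)\ge1. \tag{6}$$
Taking $\mathcal S=[K]$ and $\mathcal B=[N]$ gives, for every $\mathcal H$,
$$T([N]\setminus\mathcal H)\ge1-|\mathcal H|/\rho. \tag{7}$$

**Proof of Theorem 2(i).** Adding (6) and (7) with $\mathcal H=\mathcal N_k$ proves the second bound:
$$T\ge2-L/\rho. \tag{8}$$

For the first bound, put $\gamma=1/(L+1)$ and define
$$\mathcal H=\{v:T_v>\gamma/L\},\qquad h=T(\mathcal H),\qquad t=T-h.$$
Then $|\mathcal H|\le hL(L+1)$, and $T(\mathcal N_k\setminus\mathcal H)\le\gamma$ for every $k$. By (6), it follows that
$$h\ge1-\gamma\qquad\text{and}\qquad|\mathcal N_k\setminus\mathcal H|\le L-1.$$

Put $\tau=\max\{t,1\}$ and $p=\dfrac{L-1}{(L+1)\tau}$. Form $\mathcal B$ by adding each other server to $\mathcal H$ independently with probability $p$. Let $\mathcal S=\{k:\mathcal N_k\subseteq\mathcal B\}$. For every $k$,
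$$\Pr(k\in\mathcal S)\ge p^{L-1}\ge e^{-2}\tau^{-(L-1)}$$
and
$$\mathbb E\big[T(\mathcal B\setminus\mathcal H)\mid k\in\mathcal S\big]\le\gamma+pt\le1-\gamma.$$
Taking expectations in Lemma 6 gives $Ke^{-2}\tau^{-(L-1)}\gamma\le M|\mathcal H|$. Hence
$$\rho\le\Lambda\,h\,\tau^{L-1},\qquad\text{where }\Lambda=e^2L(L+1)^2. \tag{9}$$

If $\rho\le\Lambda$, then (8) gives
$$\Delta\le(2-L/\rho)\,\rho^{1/L}\le\Lambda^{1/L}\,T.$$

Suppose instead that $\rho>\Lambda$, and put $u=(\rho/\Lambda)^{1/L}>1$. There are two possibilities.

- If $t\ge u$, then $T=h+t\ge1-\gamma+u$.
- If $t<u$, then $\tau\le u$, so (9) gives $h\ge u$. By (7), $t\ge1-hL(L+1)/\rho\ge1-\gamma h$. Therefore $T\ge1+(1-\gamma)u$.

Either way,
$$T\ge(1-\gamma)(1+u)\ge(1-\gamma)\Lambda^{-1/L}(1+\rho^{1/L}).$$

So in all cases $T\ge(1-\gamma)\Lambda^{-1/L}\Delta$. Since $(1-\gamma)^{-L}\le e$ and $e\Lambda\le(e(L+1))^3$, the first bound follows. ∎

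**Lemma 7.** *Let $r=N-\rho$. For every $\mathcal B\subseteq[N]$,*
$$(|\mathcal B|-r)M\le T(\mathcal B)\sum_{v\in\mathcal B}|\mathcal K_v|.$$

**Proof.** Let $\mathcal S=\bigcup_{v\in\mathcal B}\mathcal K_v$. Given $\mathbf U$, the storage outside $\mathcal B$ and the transmissions $A^k_{\mathcal B}$ for $k\in\mathcal S$ determine $W_{\mathcal S}$. They therefore determine $Z_{\mathcal B}$, and hence all the messages. Thus
$$K\le(N-|\mathcal B|)M+|\mathcal S|\,T(\mathcal B).$$
Now use $K=(N-r)M$. ∎

**Proof of the upper bound in Theorem 3.** We have $\Delta\ge\rho^{1/L}$, and $(e(L+1))^{3/L}<24$ for $L\ge2$. So Theorem 2(i) gives $R\le24\rho^{-1/L}$.

It remains to prove $R\le36L(r+1)/\rho$. Put $b=\lfloor2r\rfloor+1$. If $b>N/3$, the claimed bound exceeds $1$, and it follows from (6).

Suppose $b\le N/3$. Fewer than $N/3$ servers have $|\mathcal K_v|>3KL/N$, and fewer than $N/3$ have $T_v>3T/N$. Choose a set $\mathcal B$ of $b$ servers with neither property. Since $b-r\ge b/2$, Lemma 7 gives
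$$\frac{bM}2\le\frac{9b^2KLT}{N^2}.$$
Therefore
$$R=\frac1T\le\frac{18b\rho L}{N^2}\le\frac{36L(r+1)}\rho.\qquad∎$$

**Remark.** When $N=K/M$, Lemma 7 with $\mathcal B=\{v\}$ gives $T_v\ge M/|\mathcal K_v|$. Since $\sum_v|\mathcal K_v|\le KL$, the Cauchy–Schwarz inequality yields $R\le L/N$ for every association. The rate of [2] therefore cannot be exceeded without spare servers, even if bi-regularity is dropped.
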